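# Stable Euclidean $k$-Clustering without an Initial Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoshida and Ito (NeurIPS 2022) showed that every approximation algorithm for Euclidean $(k,\ell)$-clustering can be made stable under the deletion of a random point, at the price of a factor $1+\epsilon$ in its approximation ratio. Their proof follows a deletion through a random initial solution, a coreset sampled around that solution, and perturbed weights. We give a simpler proof that needs no initial solution. The sampling distribution comes from one formula in the pairwise distances, and the coreset consists of independent, identically distributed draws. The only outside tools are two standard facts from Vapnik–Chervonenkis theory. The proof also improves the dependence of the average sensitivity on $\epsilon$ from $\epsilon^{-3}$ to $\epsilon^{-2}$.

## 1 Introduction

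An instance of *Euclidean $(k,\ell)$-clustering* consists of a set $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$, a positive integer $k$, and a real number $\ell\ge1$. A solution is a set $Z\subset\mathbb R^d$ of at most $k$ centers, and we wish to minimize

$$
\mathrm{cost}_Z(X):=\sum_{x\in X}\mathrm{cost}_Z(x),\qquad\text{where}\quad \mathrm{cost}_Z(x):=\min_{z\in Z}\|x-z\|^\ell .
$$

We would also like the answer not to hinge on the presence of a typical input point. Write $X^{(i)}:=X\setminus\{x_i\}$. The *average sensitivity* [16, 17] of a randomized algorithm $A$ on $X$ is

$$
\frac1n\sum_{i=1}^n d_{\mathrm{TV}}\bigl(A(X),A(X^{(i)})\bigr),
$$

where $d_{\mathrm{TV}}$ denotes total variation distance.

The main theorem of Yoshida and Ito [17, Theorem 3.1] turns any $\alpha$-approximation algorithm into one that is $(1+\epsilon)\alpha$-approximate with probability at least $1-\delta$ and has average sensitivity

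$$
\widetilde O\left(\frac{2^{2\ell}k}{\epsilon^3n}\left(dk\ell+\log\frac1\delta\right)\right). \tag{1}
$$

Throughout, $\widetilde O$ hides factors polylogarithmic in $k$ and $1/\epsilon$. The transformed algorithm spends polynomial time building a small weighted instance, called a coreset, and runs the given algorithm on it once.

### 1.1 Our contributions

**A simpler proof of the transformation** The proof in [17] first computes a solution by $D^\ell$-sampling. It then needs the approximation guarantee of that algorithm [1], a bound on its average sensitivity, a lemma converting its output into importance scores [9], a coreset theorem [5], and a lemma on perturbed weights [11]. These are combined by conditioning first on the initial solution and then on the sampled points.

We replace the initial solution, and everything needed to analyze it, by the score

$$
\min_{Y:\ x\in Y\subseteq X}\ \frac{1+t\sum_{y\in Y}\|x-y\|^\ell}{|Y|},
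$$

where $t$ is chosen so that the scores add up to $k+2^\ell$. By the triangle inequality, this score bounds the share of $x$ in the cost of every solution, up to a factor $2^{\ell-1}$. Its stability is a matter of counting. For fixed $t$, the score of $x$ changes only if one of the $|Y|-1$ other points of its minimizer is deleted, and it then grows by at most a $1/(|Y|-1)$ fraction. Since the scores are deterministic, no conditioning is needed.

We import only a general sampling inequality and the VC dimension of intersections of halfspaces. Neither concerns clustering or deletions, and such facts already underlie the coreset theorem used in [17].

**A better bound** A point drawn with probability $p$ receives a weight uniform in $(0,2/p]$. This weight is unbiased, so the width of the interval need not shrink with $\epsilon$. As a result, Theorem 3.1 replaces the factor $2^{2\ell}k/\epsilon^3$ in (1) by $2^\ell(k+2^\ell)/\epsilon^2$.

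**$D^\ell$-sampling** Yoshida and Ito also bound the average sensitivity of $D^\ell$-sampling by $O(k/n)$. We do not use this result, but Section 2 gives a one-paragraph proof of the bound $k/n$.

### 1.2 Related work

**Coresets with low average sensitivity** The plan of running an arbitrary algorithm on a stable coreset with randomized weights is due to [17]. Dong and Yoshida [6] study it for general losses. For $m$ samples drawn according to the exact worst-case cost shares, they obtain average sensitivity $O(m/(\epsilon n))$. Those shares are not known to be efficiently computable for clustering, and there they use the two-stage construction of [9]. The resulting bound is independent of $d$ but has higher powers of $k$ and $1/\epsilon$. Sakaue and Yoshida [15] build on that estimate.

**Importance sampling** Sampling according to upper bounds on cost shares goes back to Langberg and Schulman [12] and Feldman and Langberg [7]. Our proof that the sample is a coreset is the standard one (see [2]), applied to point–weight pairs.

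**Facility location** For $\ell=1$, our score divided by $t$ is the radius of Mettu and Plaxton [14] for opening cost $1/t$. Bădoiu et al. [3] showed that the sum of these radii approximates the optimal facility location cost, and inequality (5) below is a version of the easy direction of their comparison. Tuning an opening cost to handle a budget of $k$ centers is familiar from Jain and Vazirani [10]. What we add is that the tuned radii form a sampling distribution that both yields coresets and is stable under deletion.

## 2 A direct bound for $D^\ell$-sampling

The $D^\ell$-sampling algorithm [1] picks $z_1\in X$ uniformly. Having picked $Z_{j-1}=\{z_1,\dots,z_{j-1}\}$, it picks $z_j\in X$ with probability proportional to $\mathrm{cost}_{Z_{j-1}}(z_j)$. It stops when it has $k$ centers or the cost is zero.

**Theorem 2.1.** *$D^\ell$-sampling has average sensitivity at most $k/n$.*

*Proof.* A possible output sequence $(z_1,\dots,z_r)$ on $X$ has probability

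$$
\frac1n\prod_{j=2}^r\frac{\mathrm{cost}_{Z_{j-1}}(z_j)}{\mathrm{cost}_{Z_{j-1}}(X)}.
$$

If the sequence avoids $x_i$, then it is also a possible output on $X^{(i)}$, with the same numerators and no larger denominators. Thus only sequences containing $x_i$ can lose probability when $x_i$ is deleted. The total variation distance is therefore at most the probability that $x_i$ is picked on input $X$. These probabilities sum to at most $k$. $\square$

## 3 The transformation

This section proves the following strengthening of [17, Theorem 3.1].

**Theorem 3.1.** *Suppose that $A$ computes an $\alpha$-approximation for Euclidean $(k,\ell)$-clustering in time $T(n,d,k,\ell)$, and let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. There are an integer*

$$
m=\widetilde O\left(\frac{2^\ell(k+2^\ell)}{\epsilon^2}\left(dk\ell+\log\frac1\delta\right)\right)
$$

*and an algorithm that*

- *returns a $(1+\epsilon)\alpha$-approximation with probability at least $1-\delta$,*
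- *has average sensitivity at most $6m/n$, and*
- *takes time $O(n^2(d+\log n))+T(m,d,k,\ell)$.*

Since $2^\ell(k+2^\ell)\le 2\cdot2^{2\ell}k$, this implies (1) for all $\ell$. For fixed $\ell$, we have $m=\mathrm{poly}(d,k,1/\epsilon,\log(1/\delta))$, which gives the running time stated in [17]. As in that paper, $A$ accepts weighted points, and we compute with and sample real numbers exactly. We take $T$ to be nondecreasing in $n$.

Section 3.1 lists the outside facts. We construct the sampling distribution in Section 3.2, draw the coreset in Section 3.3, and finish in Section 3.4. Appendix A extends the proof from sets to inputs with repeated points.

### 3.1 Preliminaries

For a list $C$ of weighted points $(y_j,v_j)$, put $\mathrm{cost}_Z(C):=\sum_jv_j\,\mathrm{cost}_Z(y_j)$. We call $C$ an *$\epsilon$-coreset* of $X$ if every solution $Z\subset\mathbb R^d$ satisfies

$$
|\mathrm{cost}_Z(C)-\mathrm{cost}_Z(X)|\le\epsilon\,\mathrm{cost}_Z(X).
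$$

The *pseudo-dimension* of a family $\mathcal F$ of functions $\Omega\to[0,1]$ is the VC dimension of the sets $\{(\omega,r)\in\Omega\times\mathbb R: f(\omega)\ge r\}$ for $f\in\mathcal F$.

**Theorem 3.2** (Li, Long, and Srinivasan [13]; see also [2, Theorem 2.4]). *Let $\Omega$ be countable, let $\mathcal F$ have pseudo-dimension at most $D$, and let $\gamma,\delta\in(0,1)$ and $\nu\in(0,1/2]$. Take*

$$
m\ge\frac{c_0}{\gamma^2\nu}\left(D\log\frac1\nu+\log\frac1\delta\right)
$$

*independent samples from a distribution on $\Omega$, where $c_0$ is an absolute constant. With probability at least $1-\delta$, the sample mean $\hat f$ of every $f\in\mathcal F$ satisfies $|\hat f-\mathbf Ef|\le\gamma(\hat f+\mathbf Ef+\nu)$.*

**Lemma 3.3** (Blumer et al. [4]). *Intersections of at most $k$ halfspaces in $\mathbb R^d$ have VC dimension $O(dk\log(3k))$.*

### 3.2 A sampling distribution with low average sensitivity

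Let $S:=k+2^\ell$, and suppose that $n\ge S$. For $t\ge0$ and $x\in X$, define

$$
s_{X,t}(x):=\min_{Y:\ x\in Y\subseteq X}\ \frac{1+t\sum_{y\in Y}\|x-y\|^\ell}{|Y|}. \tag{2}
$$

Each score is positive, continuous in $t$, and nondecreasing in $t$. The scores sum to $1$ at $t=0$. They sum to $n$ for large $t$, when $Y=\{x\}$ is the minimizer. Hence there is a smallest $t_X$ at which they sum to $S$, and

$$
p_X(x):=s_{X,t_X}(x)/S \tag{3}
$$

is a probability distribution on $X$. We first check that it is suitable for importance sampling.

**Lemma 3.4.** *For every solution $Z$ and every $x\in X$,*

$$
\mathrm{cost}_Z(x)\le2^{\ell-1}S\,p_X(x)\,\mathrm{cost}_Z(X).
$$

*Proof.* Write $t=t_X$. We use the triangle inequality twice, each time together with

$$
(a+b)^\ell\le2^{\ell-1}(a^\ell+b^\ell)\qquad(a,b\ge0). \tag{4}
$$

Partition $X$ into at most $k$ nonempty clusters $P$ according to the nearest center in $Z$. Points $x,y$ in the same cluster satisfy $\|x-y\|^\ell\le2^{\ell-1}(\mathrm{cost}_Z(x)+\mathrm{cost}_Z(y))$. Taking $Y$ in (2) to be the cluster of $x$ gives

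$$
S\le\sum_P\Bigl(1+\frac t{|P|}\sum_{x,y\in P}\|x-y\|^\ell\Bigr)\le k+2^\ell t\,\mathrm{cost}_Z(X). \tag{5}
$$

As $S=k+2^\ell$, it follows that $t\,\mathrm{cost}_Z(X)\ge1$.

Now let $Y$ attain the minimum in (2) for $x$. Averaging $\mathrm{cost}_Z(x)\le2^{\ell-1}(\mathrm{cost}_Z(y)+\|x-y\|^\ell)$ over $y\in Y$, and then using $1\le t\,\mathrm{cost}_Z(X)$, we get

$$
\mathrm{cost}_Z(x)\le2^{\ell-1}\,\frac{\mathrm{cost}_Z(X)+\sum_{y\in Y}\|x-y\|^\ell}{|Y|}\le2^{\ell-1}s_{X,t}(x)\,\mathrm{cost}_Z(X).\qquad\square
$$

Next we bound the effect of deletions. We regard $p_{X^{(i)}}$ as a distribution on $X$ that vanishes at $x_i$.

**Lemma 3.5.** *If $n\ge S+1$, then $\sum_{i=1}^nd_{\mathrm{TV}}(p_X,p_{X^{(i)}})\le2$.*

*Proof.* Write $t=t_X$, $p=p_X$, and $p_i=p_{X^{(i)}}$. First keep $t$ fixed, and put $q_i(x):=s_{X^{(i)},t}(x)/S$ for $x\ne x_i$. Deletion removes candidates from (2), so $q_i(x)\ge p(x)$.

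Fix $x$, and let $Y$ attain $s_{X,t}(x)$. If $x_i\notin Y$, then $q_i(x)=p(x)$. For each of the $|Y|-1$ points $x_i\in Y\setminus\{x\}$, the candidate $Y\setminus\{x_i\}$ shows that $q_i(x)\le p(x)\,|Y|/(|Y|-1)$. Therefore

$$
\sum_{i:\,x_i\ne x}\bigl(q_i(x)-p(x)\bigr)\le p(x). \tag{6}
$$

Now move the parameter from $t$ to $t_{X^{(i)}}$. If it does not decrease, then $p_i\ge q_i\ge p$ on $X^{(i)}$, so the total mass lost in passing from $p$ to $p_i$ is $p(x_i)$. If it decreases, then $p_i\le q_i$ on $X^{(i)}$, so the total mass gained is at most $\sum_{x\ne x_i}(q_i(x)-p(x))$. The mass lost and the mass gained both equal the total variation distance. In either case,

$$
d_{\mathrm{TV}}(p,p_i)\le p(x_i)+\sum_{x\ne x_i}\bigl(q_i(x)-p(x)\bigr).
$$

Summing over $i$ and applying (6) gives the bound $1+1$. $\square$

### 3.3 Coreset construction

Our coreset is produced by the following procedure.

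---

**Algorithm 1:** Sampling with unbiased random weights

1. **Procedure** SAMPLE$(X,m)$
2. &emsp;Compute $p_X$ from (2) and (3);
3. &emsp;**for** $j=1,\dots,m$ independently **do**
4. &emsp;&emsp;Draw $y_j$ from $p_X$, and then draw $w_j$ uniformly from $(0,\,2/p_X(y_j)]$;
5. &emsp;**return** the list $C$ of weighted points $(y_j,\,w_j/m)$.

---

**Lemma 3.6.** *Let $\epsilon\in(0,1]$, $\delta\in(0,1)$, $K:=2^\ell S$, and*

$$
m:=\left\lceil\frac{cK}{\epsilon^2}\left(dk\log(3k)\log K+\log\frac1\delta\right)\right\rceil, \tag{7}
$$

*where $c\ge1$ is a sufficiently large absolute constant. If $n\ge S+1$, then* SAMPLE$(X,m)$ *has average sensitivity at most $6m/n$, and its output is an $\epsilon$-coreset of $X$ with probability at least $1-\delta$.*

*Proof.* We begin with the average sensitivity. One draw $(x,w)$ has density $p_X(x)^2/2$ on $0<w\le2/p_X(x)$. Fix $i$, and let $\tau:=d_{\mathrm{TV}}(p_X,p_{X^{(i)}})$. Let $a_x$ and $b_x$ be the smaller and the larger of $p_X(x)$ and $p_{X^{(i)}}(x)$, so that $\sum_xa_x=1-\tau$ and $\sum_xb_x=1+\tau$. The minimum of the densities for $X$ and $X^{(i)}$ has total mass

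$$
\sum_{x\in X}\frac{a_x^2}{2}\cdot\frac2{b_x}\ \ge\ \sum_{x\in X}(2a_x-b_x)=1-3\tau .
$$

Thus the total variation distance is at most $3\tau$ for one draw, and at most $3m\tau$ for $m$ independent draws. By Lemma 3.5, its average over $i$ is at most $6m/n$.

We turn to the coreset property. For a solution $Z$, which has positive cost because $n>k$, define

$$
f_Z(x,w):=\frac{w\,\mathrm{cost}_Z(x)}{K\,\mathrm{cost}_Z(X)} .
$$

Lemma 3.4 and $w\le2/p_X(x)$ give $0\le f_Z\le1$. Since $\mathbf E[w\mid x]=1/p_X(x)$, we have $\mathbf Ef_Z=1/K$. The sample mean of $f_Z$ is $\rho_Z/K$, where $\rho_Z:=\mathrm{cost}_Z(C)/\mathrm{cost}_Z(X)$.

To bound the pseudo-dimension, we need only consider thresholds $r>0$, because $f_Z\ge0$. For these, $f_Z(x,w)\ge r$ is equivalent to

$$
\|x\|^2-2\langle x,z\rangle+\|z\|^2\ \ge\ \mathrm{cost}_Z(X)^{2/\ell}\,(Kr/w)^{2/\ell}\qquad\text{for all }z\in Z .
$$

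This says that the point $\bigl(x,\|x\|^2,(Kr/w)^{2/\ell}\bigr)\in\mathbb R^{d+2}$, which does not depend on $Z$, lies in an intersection of at most $k$ halfspaces determined by $Z$. By Lemma 3.3, the pseudo-dimension is $O(dk\log(3k))$.

Apply Theorem 3.2 with $\nu=1/K$ and $\gamma=\epsilon/5$. With probability at least $1-\delta$, every $Z$ satisfies $|\rho_Z-1|\le\gamma(\rho_Z+2)$, and hence

$$
|\rho_Z-1|\le\frac{3\gamma}{1-\gamma}\le\frac{3\epsilon}4 .
$$

Strictly speaking, Theorem 3.2 asks for a countable domain. To meet this condition, cut the range of each $w$ into $N\ge2K/\epsilon$ equal intervals and apply the theorem with $w$ rounded to the midpoint of its interval. This rounding, done only in the analysis, preserves $\mathbf Ef_Z$ and changes every $\rho_Z$ by at most $K/(2N)\le\epsilon/4$. The actual sample therefore satisfies $|\rho_Z-1|\le\epsilon$ for all $Z$. $\square$

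### 3.4 Proof of Theorem 3.1

Define $m$ by (7) with $\epsilon/3$ in place of $\epsilon$. Then $m\ge S$, and $m$ has the stated order because $\log K=O(\ell+\log k)$. If $n\le m$, we run $A$ on $X$. Otherwise, we run $A$ on the output $C$ of SAMPLE$(X,m)$.

**Approximation** Only the case $n>m$ needs an argument. With probability at least $1-\delta$, the list $C$ is an $(\epsilon/3)$-coreset. In that event, the output $Z$ and an optimal solution $Z^*$ for $X$ satisfy

$$
\mathrm{cost}_Z(X)\le\frac{\mathrm{cost}_Z(C)}{1-\epsilon/3}\le\frac{\alpha\,\mathrm{cost}_{Z^*}(C)}{1-\epsilon/3}\le\frac{1+\epsilon/3}{1-\epsilon/3}\,\alpha\,\mathrm{cost}_{Z^*}(X)\le(1+\epsilon)\alpha\,\mathrm{cost}_{Z^*}(X).
$$

If the guarantee of $A$ holds only in expectation or with some probability, this chain holds in the same sense, given $C$.

**Average sensitivity** If $n\le m+1$, then $6m/n\ge1$ and there is nothing to prove. Otherwise, SAMPLE is called on $X$ and on every $X^{(i)}$. Applying $A$ to its output cannot increase total variation distance, so Lemma 3.6 gives the bound.

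**Running time** Among sets $Y$ of size $j$, the best choice in (2) consists of $x$ and its $j-1$ nearest neighbors. After sorting the distances from $x$, the function $t\mapsto s_{X,t}(x)$ is thus the lower envelope of $n$ known lines, computable in $O(n\log n)$ time. The sum of the scores is piecewise linear with at most $n^2$ breakpoints, and we find $t_X$ by sorting and scanning them. Including the computation of distances and the $m<n$ draws, this takes $O(n^2(d+\log n))$ time. Finally, $A$ runs once, on at most $m$ points. $\square$

## 4 Conclusion

The transformation of Yoshida and Ito follows from two elementary properties of the scores (2), namely Lemmas 3.4 and 3.5, together with standard uniform convergence. Both lemmas hold in every metric space, since Euclidean geometry enters only through the pseudo-dimension.

Our preprocessing is within the polynomial bound of their theorem, but it is quadratic in $n$, whereas $D^\ell$-sampling takes $O(ndk)$ time. It would be useful to find scores that are equally easy to analyze and can be computed in nearly linear time.

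## A Repeated points

Let $X$ be a multiset. We treat copies as distinct elements and write $\mu_X(x)$ for the multiplicity of $x$. The proof of Theorem 2.1 needs no change. (The idea behind it, that only the deletion of a chosen center should matter, also appears in the deletion procedure of Ginart et al. [8].)

In Section 3.2, we now have $s_{X,t}(x)=1/\mu_X(x)$ for all large $t$. The scores therefore never sum to $S$ if $X$ has fewer than $S$ distinct locations. To handle this, extend the ordered set of parameters by symbols $\infty+u$ for $u\ge0$, placed after all real numbers and ordered by $u$. Define

$$
s_{X,\infty+u}(x):=\frac1{\mu_X(x)}+u .
$$

The scores remain nondecreasing in the parameter, and a smallest parameter $t_X$ with total score $S$ always exists. If there are $h<S$ distinct locations, it is $\infty+(S-h)/n$. Otherwise, it is finite and is computed as before.

For finite $t_X$, the proofs of Lemmas 3.4 and 3.5 apply as written. For infinite $t_X$, Lemma 3.4 follows from $\mathrm{cost}_Z(x)\le\mathrm{cost}_Z(X)/\mu_X(x)$. At a fixed infinite parameter, the score of $x$ changes only when one of its $\mu_X(x)-1$ other copies is deleted, and it then increases by $1/(\mu_X(x)(\mu_X(x)-1))$. This gives $q_i\ge p$ and (6), and the rest of the proof of Lemma 3.5 uses only monotonicity in the parameter.

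Finally, a solution of cost zero on $X$ also has cost zero on every sample, so such solutions can be omitted from the family in Lemma 3.6. Hence Theorem 3.1 holds for multisets with the same bounds.
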